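# Minimax Reference Tracking With Power Directionality Constraints: Sharp Two-Moment Guarantees for Dendritic Watersheds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valves in a stormwater network can only pass water downhill, which makes level tracking a nonconvex control problem. Performance-guaranteed control bounds the tracking error from the mean and covariance of the rainfall, but its benchmark is a static controller. We take all controllers as the benchmark. The setting is a continuous-time linear reservoir network with sector-bounded valves, nonnegative rainfall with stationary independent increments, and an area-weighted mean-square error. Suppose that each valve is the only outlet of the basins above it and that the reference is an attainable steady state. Then a volume-threshold rule guarantees an error of at most $H$, an explicit effective resistance. No controller, even with a perfect forecast, can guarantee less than $H/\Gamma(\kappa)$ from the two moments. Here $\kappa$ is a condition number, and $\Gamma(\kappa)\sim\frac14\log\kappa$ is the best possible factor for every $\kappa$. For cascades whose rainfall depths and initial levels do not increase downstream, we find the exact minimax error for every reference.

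## I. Introduction

Controllable valves let a drainage network hold water in dry weather and discharge it quickly after a storm, at a small fraction of the cost of new construction [1]–[3]. A valve cannot pump, however. Its flow must have the sign of the head difference across it, which is a power directionality constraint (PDC). Under this constraint, one would like to minimize

$$
J=\limsup_{T\to\infty}\frac1T\,\mathcal E\int_0^T\|x(t)-y^\star\|^2dt,\qquad \|\xi\|^2\triangleq\sum_i a_i\xi_i^2, \tag{1}
$$

where $x$ contains the water levels, $y^\star$ is the reference, and $a_i$ is the area of basin $i$.

Performance-guaranteed control (PGC) handles PDCs by optimizing a static gain and then improving on it with nonlinear feedback [4], [5]. Shell, Moalemi, Kerkez and Scruggs [1] extended PGC to reference tracking, with a guarantee that needs only two moments of the rainfall. They point out that the margin of improvement generally has no closed form, make no claim of optimality among nonlinear controllers, and propose forecasts as a next step. This leaves a basic question. What is the best guarantee that any controller can give from two moments, with or without a forecast?

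We answer it, up to a sharp factor, for dendritic watersheds, in which each valve is the only outlet of the basins above it. We use the sector model of [1] in continuous time. Let $J_{\rm c}$ be the best two-moment guarantee of a causal controller, and $J_{\rm f}$ the best with a perfect forecast. For every attainable reference, we prove

$$
H/\Gamma(\kappa)\le J_{\rm f}\le J_{\rm c}\le H .
$$

On a tree, $H=\sum_e\sigma_e^2/(2c_e)$, where $c_e$ is the conductance of link $e$ and $\sigma_e^2$ is the variance rate of the rainfall above it. The factor $\Gamma$ equals about $2.7$ at $\kappa=10^2$ and $5.4$ at $\kappa=10^6$, and it cannot be improved. On the ordered cascades defined below, the gap closes for every reference and forecasts do not improve the guarantee. In contrast, the continuous-time form of the design in [1] can exceed $H$ by an arbitrarily large factor on a single basin.

Several ingredients have a history. Our rule is an echelon base-stock policy in the sense of Clark and Scarf [6], and aggregated volumes also appear in unconstrained canal control [7]. The upper bound uses the second-moment balance behind Kingman's inequality [8]. Effective resistance is known to describe the variance of linear diffusive networks [9], and related unconstrained problems have explicit optimal controllers [10]. Lower bounds on stochastic control costs can be obtained from Bellman inequalities [11] or by granting foresight [12], usually by numerical computation for each instance.

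Our lower bound instead rests on a sharp time-varying counterpart of Rayleigh's monotonicity law [13]. Li and Park [14] prove a Rayleigh principle for random walks with increasing conductances, and Häggström and Hirscher [15] study the levels reachable by switching pipes. Both concern quantities other than the integrated energy needed here.

Section II gives the model. Section III constructs the controller and proves the bounds. Section IV compares the controller with PGC and treats clustered rainfall, and Section V concludes.

## II. System Modeling

### A. General Assumptions

Consider a connected graph consisting of $n$ basins and an outfall. Levels are measured from that of the outfall. Let $N$ be the incidence matrix, with $+1$ at the tail of each link, $-1$ at its head, and the outfall row removed. With $M=\operatorname{diag}(a_i)\succ0$, the plant is

$$
M\,dx=B\,dW-Nf\,dt,\qquad v=N^Tx,\qquad f_e=z_ec_ev_e, \tag{2}
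$$

where $c_e>0$ and $x(0)\ge0$ is fixed. A link is either a *valve*, with $z_e(t)\in[0,1]$, or a *conduit*, with $z_e\equiv1$. Inequalities between vectors are entrywise, $\xi_\pm=\max(\pm\xi,0)$, and $\langle\xi,\zeta\rangle=\xi^TM\zeta$.

The cumulative rainfall $W$ is a nondecreasing vector Lévy process, the continuous-time counterpart of a nonnegative i.i.d. sequence. Let $\mathcal W$ be the class of such processes with mean $\mu t$ and covariance $St$. The Lévy measure $\nu$ of any member satisfies $\int ww^T\nu(dw)=S$. We assume that $\mathcal W$ is nonempty, $B\ge0$, $\mu>0$, $B\mu>0$ and $BSB^T\ne0$. Define

$$
J_{\rm c}=\inf_{\text{causal }\mathcal K}\ \sup_{W\in\mathcal W}J,\qquad J_{\rm f}=\sup_{W\in\mathcal W}\ \inf_{z}J .
$$

In $J_{\rm f}$, the infimum is over all measurable valve processes, which may depend on the law of $W$ and on its entire future. Clearly $J_{\rm f}\le J_{\rm c}$.

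Let $C=\operatorname{diag}(c_e)$, $L=NCN^T\succ0$ and $L_z=NC\operatorname{diag}(z)N^T$, so that $0\preceq L_z\preceq L$. Let $\lambda$ be the smallest eigenvalue of $M^{-1}L$, and set

$$
H\triangleq\tfrac12\operatorname{tr}(L^{-1}BSB^T),\qquad \kappa\triangleq\frac{\operatorname{tr}(M^{-1}BSB^T)}{2\lambda H}\ge1 . \tag{3}
$$

Thus $H$ is the stationary variance of the levels when every valve is left open.

For any valve path, the transition matrix $\Phi(t,s)$ of $M\dot h=-L_zh$ is entrywise nonnegative and is a contraction in $\|\cdot\|$. Pathwise,

$$
x(t)=\Phi(t,0)x(0)+\int_0^t\Phi(t,s)M^{-1}B\,dW(s). \tag{4}
$$

In particular, $x\ge0$, and $x$ is square integrable on bounded time intervals.

### B. Application to Watersheds

The network is *dendritic* if every valve is a bridge of the graph. Conduits may form loops. In a dendritic network we orient the valves toward the outfall.

Let $x^\circ=L^{-1}B\mu$, $v^\circ=N^Tx^\circ$ and $f^\circ=Cv^\circ$ describe the mean state with all valves open. Define the polyhedron

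$$
\mathcal X=\{x:\ v_e=v_e^\circ\text{ on conduits},\ \ v_e\ge v_e^\circ\text{ on valves}\}.
$$

**Lemma 1.** *Let the network be dendritic.*

*(i) If $Nf=B\mu$, and $f_e=c_e(N^Tx)_e$ on conduits for some $x$, then $f=f^\circ$.*

*(ii) If $J<\infty$, the averages $T^{-1}\mathcal E\int_0^T(x,f)\,dt$ are bounded as $T\to\infty$, and every limit point $(\bar x,\bar f)$ has $\bar f=f^\circ$.*

*Proof.* The circulation $f-f^\circ$ vanishes on bridges. Hence

$$
0=(f-f^\circ)^TN^T(x-x^\circ)=\sum_{\text{conduits}}(f_e-f^\circ_e)^2/c_e,
$$

which gives (i).

Boundedness in (ii) follows from $J<\infty$. If $\Lambda$ is the largest eigenvalue of $M^{-1}L$, positivity gives $\|x(t)\|\ge\|\Phi(t,T)x(T)\|\ge e^{-\Lambda}\|x(T)\|$ on $[T,T+1]$. So $\mathcal E\|x(T)\|^2=O(T)$. Averaging (2) then gives $N\bar f=B\mu$, and (i) applies. ∎

Since $f^\circ_e>0$ on valves, part (i) shows that $\mathcal X$ is exactly the set of steady states produced by constant valve settings under the mean rainfall. We call its elements *attainable*.

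A *cascade* is a path in which link $i$ joins basin $i$ to node $i-1$, node $0$ being the outfall. It is *ordered* if $x(0)$ and the columns of $M^{-1}B$ belong to

$$
\mathcal O=\{\xi:\ 0\le\xi_1\le\dots\le\xi_n\}.
$$

The condition on $B$ holds, for example, if rainfall raises all basins equally. Under $M\dot h=-L_zh$, the vector $N^Th$ obeys a linear equation whose matrix $-N^TM^{-1}NC\operatorname{diag}(z)$ has nonnegative off-diagonal entries. Therefore $\Phi$ preserves $\mathcal O$, and $v(t)\ge0$ in an ordered cascade under any control.

## III. Control Synthesis

The design has two stages. The first assigns the rainfall to links, and the second opens each valve until its assigned volume has passed. Sections III-A to III-C apply to arbitrary networks.

### A. Optimal Static Routing

Fix a target $\hat x$, and orient the valves so that $\hat v=N^T\hat x$ is nonnegative on them. A *routing* is a matrix $G$, with rows $G_e$ and mean flow $\hat f=G\mu$, such that

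$$
NG=B,\qquad \hat f_e=c_e\hat v_e\text{ on conduits},\qquad G_e\ge0,\ \ \hat f_e\le c_e\hat v_e\text{ on valves}. \tag{5}
$$

A routing exists whenever $\hat x$ is a steady state for some constant valve setting. Indeed, the steady flow runs downhill and so is acyclic, and one may split the water leaving each basin in its proportions.

The first stage is the convex quadratic program of minimizing

$$
H(G)\triangleq\tfrac12\operatorname{tr}(C^{-1}GSG^T)
$$

subject to (5). For a dendritic network and $\hat x\in\mathcal X$, we take $G^\circ=CN^TL^{-1}B$. Its row at a valve is the sum of the rows of $B$ above that valve. So $G^\circ$ satisfies (5), and $H(G^\circ)=H$.

### B. Performance-Guaranteed Control

Choose $F(0)$ with $NF(0)=M(x(0)-\hat x)$ and $F_e(0)=0$ wherever $\hat f_e=0$. This is possible because $B\mu>0$ forces the support of $\hat f$ to connect every basin to the outfall. Define the outstanding volumes

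$$
F(t)=F(0)+GW(t)-\int_0^tf\,ds,\qquad\text{so that}\qquad NF=M(x-\hat x). \tag{6}
$$

In a dendritic network, $F_e$ at a valve is simply the excess volume $\sum a_i(x_i-\hat x_i)$ of the basins above it.

The *volume rule* opens valve $e$ fully when $F_e>0$ and $v_e>0$, and closes it when either is negative. At $F_e=0$, it releases no more than keeps $F_e$ nonnegative. Precisely, put $P_e=F_e(0)+G_eW$ and $I_e(t)=\int_0^tc_e(v_e)_+ds$. The cumulative release is

$$
U_e(t)=I_e(t)-\sup_{s\le t}\big(I_e(s)-P_e(s)_+\big)_+ , \tag{7}
$$

which is the reflection map of dam theory [16]. This map is causal and Lipschitz in the supremum norm, so Picard iteration gives a unique causal closed-loop solution.

Because $P_e$ is nondecreasing, the supremum in (7) grows no faster than $I_e$. Hence $0\le f_e\le c_e(v_e)_+$, and the PDC holds. The supremum is constant just after any time at which $F_e>0$. Also $0\le U_e\le(P_e)_+$. Consequently, for almost every $t$,

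$$
F_e>0\ \Rightarrow\ f_e=c_e(v_e)_+,\qquad\quad F_e<0\ \Rightarrow\ f_e=0,\ \ F_e=P_e . \tag{8}
$$

**Theorem 1.** *For any network, any routing $G$ for $\hat x$, and any $W\in\mathcal W$, the volume rule satisfies*

$$
\limsup_{T\to\infty}\frac1T\,\mathcal E\int_0^T\|x-\hat x\|^2dt\le H(G).
$$

*Proof.* We have $dF=G(dW-\mu\,dt)-(f-\hat f)dt$. Itô's formula for $V=\frac12F^TC^{-1}F\ge0$ gives

$$
\mathcal E\int_0^TF^TC^{-1}(f-\hat f)\,dt\le V(0)+T\,H(G). \tag{9}
$$

Let $\tilde v=v-\hat v$. On a conduit, $(f_e-\hat f_e)/c_e=\tilde v_e$. On a valve with $F_e>0$, (5) and (8) give $(f_e-\hat f_e)/c_e\ge\tilde v_e$. On a valve with $F_e<0$, they give $F_e(f_e-\hat f_e)\ge0$.

By (6), $F^T\tilde v=\|x-\hat x\|^2$. So for each $\epsilon\in(0,1)$ there is a constant $K_\epsilon$ with

$$
\begin{aligned}
F^TC^{-1}(f-\hat f)&\ge\|x-\hat x\|^2-\sum_{\text{valves}}(F_e)_-|\tilde v_e|\\
&\ge(1-\epsilon)\|x-\hat x\|^2-K_\epsilon\sum_{\text{valves}}(P_e)_-^2 .
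\end{aligned}\tag{10}
$$

At each valve, either $P_e\equiv0$ or $P_e\uparrow\infty$ almost surely. Thus $\mathcal E(P_e(t))_-^2\to0$ by bounded convergence. Substitute (10) into (9), divide by $T$, and let $T\to\infty$ and then $\epsilon\to0$. ∎

### C. A Lower Bound for All Controllers

For $k\ge1$, define $\Gamma(k)$ by

$$
\frac1{\Gamma(k)}=\max_{0<\theta\le1}\Big[4\theta-\theta^2\Big(3+\log\frac k{\theta^2}\Big)\Big]. \tag{11}
$$

As a maximum of convex functions, $1/\Gamma$ is convex. With $g=1/\theta$, the derivative of the bracket in $\theta$ is $4\theta(g-1-\log g-\frac12\log k)$. Hence

$$
\Gamma(k)=\frac{g^2}{2g-1},\qquad\text{where } g\ge1\text{ solves }\ g-1-\log g=\tfrac12\log k . \tag{12}
$$

In particular, $\Gamma(1)=1$, and $\Gamma(k)\sim\frac14\log k$ as $k\to\infty$.

Let $R(\xi)=\xi^TML^{-1}M\xi$, which is at most $\|\xi\|^2/\lambda$. With all valves open, draining the initial state $\xi$ costs $\int_0^\infty\|h\|^2dt=R(\xi)/2$. By Rayleigh's law, no constant setting does better. Switching can do better, and the next lemma bounds the gain.

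**Lemma 2.** *Let $M\dot h=-L_{z(t)}h$ with $h(0)=\xi\ne0$, for any measurable valve path. Then*

$$
\int_0^\infty\|h\|^2dt\ \ge\ \psi(\xi)\triangleq\frac{R(\xi)}{2\Gamma(k)},\qquad k=\frac{\|\xi\|^2}{\lambda R(\xi)} . \tag{13}
$$

*On a cascade with $\xi\in\mathcal O$, the integral is at least $R(\xi)/2$.*

*Proof.* Normalize $R(\xi)=1$. We may assume that the integral is finite, so that $h\to0$. Put

$$
\eta=\|h\|^2,\qquad r=R(h)^{1/2},\qquad D=h^TL_zh,\qquad q=L^{-1}Mh .
$$

Then $\dot\eta=-2D$. Since $q^TL_zq\le q^TLq=r^2$, the Cauchy–Schwarz inequality gives

$$
r\dot r=-q^TL_zh\ge-r\sqrt D .
$$

The variable $u=\log(\eta(0)/\eta)$ is nondecreasing and runs from $0$ to $\infty$. It satisfies $\dot u=2D/\eta$ and $r^2\le\eta/\lambda=ke^{-u}$.

Fix $\theta\in(0,1]$ and let $\alpha=\min(r,\theta)$. Expanding $(\sqrt\eta-\alpha\sqrt{D/\eta})^2\ge0$ yields

$$
\eta\ \ge\ 2\alpha\sqrt D-\alpha^2D/\eta\ \ge\ -2\alpha\dot r-\tfrac12\alpha^2\dot u .
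$$

Integrating in time,

$$
\begin{aligned}
\int_0^\infty\eta\,dt&\ge2\int_0^1\min(r,\theta)\,dr-\frac12\int_0^\infty\min(ke^{-u},\theta^2)\,du\\
&=2\theta-\theta^2-\frac{\theta^2}2\Big(1+\log\frac k{\theta^2}\Big).
\end{aligned}
$$

Maximizing over $\theta$ proves (13).

On a cascade with $\xi\in\mathcal O$, both $(N^Th)_e$ and $c_e(N^Tq)_e=\sum_{i\ge e}a_ih_i$ are nonnegative. Hence $-r\dot r=q^TL_zh\le q^TLh=\eta$, and integration gives the last claim. ∎

**Theorem 2.** *For any network and reference, any $W\in\mathcal W$, any valve process, causal or not, and any $\tau>0$,*

$$
\liminf_{T\to\infty}\frac1T\,\mathcal E\int_0^T\|x-y^\star\|^2dt\ \ge\ \frac{2\lambda\tau}{1+2\lambda\tau}\,\frac H{\Gamma(\kappa)}-2\tau\|y^\star\|\int\|M^{-1}Bw\|\,\nu(dw). \tag{14}
$$

*Consequently $J_{\rm f}\ge H/\Gamma(\kappa)$. On an ordered cascade, both statements hold with $\Gamma(\kappa)$ replaced by $1$.*

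*Proof.* We first truncate Lemma 2. Follow any valve path until time $\tau$, and then open all valves. Because $\|h\|$ is nonincreasing, the remaining cost is

$$
\tfrac12R(h(\tau))\le\frac{\|h(\tau)\|^2}{2\lambda}\le\frac1{2\lambda\tau}\int_0^\tau\|h\|^2dt .
$$

Therefore every valve path satisfies

$$
\int_0^\tau\|h\|^2dt\ge\frac{2\lambda\tau}{1+2\lambda\tau}\,\psi(\xi), \tag{15}
$$

where $\psi(0)=0$.

For a jump $w_s$ of $W$ at time $s$, put $\xi_s=M^{-1}Bw_s$. Let $X(t)=\sum\Phi(t,s)\xi_s$, summed over the jumps in $(t-\tau,t]$. By (4), $x\ge X\ge0$. All terms of $X$ are nonnegative, so

$$
\begin{aligned}
\|x-y^\star\|^2&\ge\|(X-y^\star)_+\|^2\ge\|X\|^2-2\langle X,y^\star_+\rangle\\
&\ge\sum\|\Phi(t,s)\xi_s\|^2-2\|y^\star\|\sum\|\xi_s\| .
\end{aligned}
$$

Integrate over $[0,T]$ and apply (15) to each jump before $T-\tau$. The resulting lower bound depends only on the jumps and not on the valves. Its expectation, divided by $T$, tends to

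$$
\frac{2\lambda\tau}{1+2\lambda\tau}\int\psi(\xi)\,d\nu-2\tau\|y^\star\|\int\|\xi\|\,d\nu,\qquad \xi=M^{-1}Bw .
$$

By (3), $\int R(\xi)\,d\nu=2H$ and $\int\|\xi\|^2d\nu=2\lambda\kappa H$. Thus $k$ has mean $\kappa$ under the probability measure $R(\xi)\,d\nu/(2H)$. Jensen's inequality gives $\int\psi\,d\nu\ge H/\Gamma(\kappa)$, which proves (14). On an ordered cascade, use $R/2$ in place of $\psi$.

Finally, for $\beta\ge1$, the process

$$
W_\beta(t)=\beta W(t/\beta^2)+(1-1/\beta)\mu t \tag{16}
$$

also belongs to $\mathcal W$. Passing from $W$ to $W_\beta$ divides the last term of (14) by $\beta$. Let $\beta\to\infty$ and then $\tau\to\infty$. ∎

### D. Minimax Performance

Let the network be dendritic. Let $\hat x$ be the projection of $y^\star$ onto $\mathcal X$ in the norm $\|\cdot\|$, and put $d=\|\hat x-y^\star\|$. Define $\mathcal K^\star$ to be the volume rule for $\hat x$ and $G^\circ$, with one exception: if $d>0$, the valves with $\hat v_e=v^\circ_e$ are left open. The following is our main result.

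**Theorem 3.** *On a dendritic network, $\mathcal K^\star$ achieves $J\le d^2+H$ for every $W\in\mathcal W$. Moreover:*

*(a) If $y^\star$ is attainable, then $H/\Gamma(\kappa)\le J_{\rm f}\le J_{\rm c}\le H$.*

*(b) On an ordered cascade, $J_{\rm f}=J_{\rm c}=d^2+H$ for every $y^\star$.*

*(c) For every $\kappa_0\ge1$, there is a sequence of cascades, with scalar rainfall and attainable references, along which $\kappa\to\kappa_0$ and $H/J_{\rm c}\to\Gamma(\kappa_0)$.*

*Proof.* Write

$$
\|x-y^\star\|^2=d^2+\|x-\hat x\|^2+2\langle x-\hat x,\hat x-y^\star\rangle . \tag{17}
$$

Theorem 1, with the open valves regarded as conduits, bounds the long-run average of the middle term by $H$. The last term vanishes if $d=0$.

If $d>0$, Lemma 1 shows that each limit point $\bar x$ has $\bar v_e=v_e^\circ$ on the conduits and the open valves. The other constraints of $\mathcal X$ are slack at $\hat x$, so $\hat x\pm\epsilon(\bar x-\hat x)\in\mathcal X$ for small $\epsilon$. Optimality of the projection gives $\langle\bar x-\hat x,\hat x-y^\star\rangle=0$. This proves the guarantee, and (a) follows from Theorem 2.

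*Part (b).* Take any valve process with $J<\infty$. Since $v\ge0$, we have $f\le Cv$, with equality on conduits. By Lemma 1, every limit point $\bar x$ therefore lies in $\mathcal X$. By the projection inequality, the average of the last term of (17) has nonnegative lower limit. Now apply Theorem 2 to the middle term, with reference $\hat x$ and the laws (16). This gives $J_{\rm f}\ge d^2+H$.

*Part (c).* A single basin settles $\kappa_0=1$. For $\kappa_0>1$, we build a cascade on which Lemma 2 is nearly tight, and then turn its valve schedule into a controller for all of $\mathcal W$.

*Step 1: basin areas.* Take $g$ from (12) with $k=\kappa_0$. Put $\theta=1/g$ and $\bar\ell=\theta e^{2(g-1)}$. Define

$$
A(\ell)=\begin{cases}1,&0\le\ell<\theta,\\ \theta/(2\ell),&\theta\le\ell<\bar\ell,\end{cases}\qquad\quad Q(\ell)=\int_0^\ell2sA(s)\,ds .
$$

Then $Q(\ell)=\ell\min(\ell,\theta)$, and direct integration gives

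$$
\int_0^{\bar\ell}A\,d\ell=1,\qquad Q(\bar\ell)=\kappa_0,\qquad \int_0^{\bar\ell}\frac{QA}\ell\,d\ell=\frac{2g-1}{2g^2}=\frac1{2\Gamma(\kappa_0)} . \tag{18}
$$

Replace $A$ by an approximating step function $\sum_ja_j\mathbf 1\{\ell\le\xi_j\}$, with $a_j>0$, $\sum_j a_j=1$ and $\bar\ell\ge\xi_1>\dots>\xi_n>0$. By dominated convergence, the three quantities in (18) can be changed by arbitrarily little. Now $\int A\,d\ell=\sum_j a_j\xi_j$ and $Q(\ell)=\sum_j a_j\min(\xi_j,\ell)^2$.

*Step 2: one storm.* Form a cascade of valves with areas $a_j$, with $c_1=1$, and with $c_j=\gamma$ for $j\ge2$. As $\gamma\to\infty$, we have $L^{-1}\to\mathbf 1\mathbf 1^T$. Hence $\lambda\to1$ and $R(\xi)\to(\sum_j a_j\xi_j)^2$.

Let $\ell(t)$ solve $A(\ell)\dot\ell=-\ell$ with $\ell(0)=\xi_1$. Start from $h(0)=\xi$. Keep valve $j$ closed until the time $t_j$ at which $\ell(t_j)=\xi_j$, and leave it open afterwards.

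On $[t_j,t_{j+1})$, where $t_{n+1}=\infty$, basins $1,\dots,j$ obey a self-adjoint linear system. As $\gamma\to\infty$, its slowest mode tends to the constant vector, with decay rate $1/(a_1+\dots+a_j)$, and its other decay rates diverge. By induction on $j$, $h_i(t)\to\min(\xi_i,\ell(t))$. Since $\|h(t)\|\le\|\xi\|e^{-\lambda(t-t_n)_+}$, dominated convergence gives

$$
\mathcal V\triangleq\int_0^\infty\|h\|^2dt\ \longrightarrow\ \int_0^\infty Q(\ell(t))\,dt=\int\frac{QA}{\ell}\,d\ell .
$$

Set $B=M\xi$ and $S=1$. We have obtained cascades with $(H,\kappa,\mathcal V)$ arbitrarily close to $(1/2,\ \kappa_0,\ 1/(2\Gamma(\kappa_0)))$. None of these three numbers depends on $\mu$.

*Step 3: every rainfall law.* Fix one such cascade, and take $y^\star=x^\circ=\mu L^{-1}B$. The class $\mathcal W$ is nonempty, since it contains jumps of size $1/\mu$ at rate $\mu^2$. We show that $\limsup_{\mu\to0}J_{\rm c}\le\mathcal V$. All estimates below are uniform over $\mathcal W$.

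Call a jump *large* if it exceeds $\sqrt\mu$. Large jumps arrive at a Poisson rate of at most $\sqrt\mu$. The controller starts the schedule of Step 2 at each large jump that has no other large jump in the preceding $2t_n$ time units. At all other times the valves are open.

Schedules last $t_n$ and begin at least $2t_n$ apart. Hence, on every path,

$$
\|\Phi(t,s)\|\le Ke^{-\lambda(t-s)/2} \tag{19}
$$

for a constant $K$. Also, $\Phi$ depends only on the times of the large jumps. The rest of $W$ is independent of these times, with mean rate at most $\mu$ and variance rate at most $\mu^{3/2}$. Its contribution to (4) therefore has mean square $O(\mu^{3/2})$. The initial state decays, and $y^\star=O(\mu)$.

It remains to expand the squared norm of the large-jump part of (4). By (19), the cross terms have expectation $O(\mu^2)$. For the diagonal terms we use Mecke's formula [17]: an expected sum over Poisson points equals the integral, against the intensity, of the expected summand with one point inserted. Since $\int w^2\nu(dw)=1$, their time average is at most

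$$
\sup_s\ \mathcal E\int_s^\infty\|\Phi(t,s)\xi\|^2dt,
$$

computed with a large jump inserted at $s$.

With probability $1-O(\mu^{1/4})$, no other large jump falls in $[s-2t_n,\ s+\mu^{-1/4}]$. In that event the schedule runs undisturbed, and (19) bounds the integral by $\mathcal V+o(1)$. Otherwise (19) bounds it by a constant. Minkowski's inequality now gives $J_{\rm c}\le\mathcal V+o(1)$.

Choosing $\mu$ small enough for each cascade gives $\liminf H/J_{\rm c}\ge\Gamma(\kappa_0)$. Part (a) and the continuity of $\Gamma$ give the matching upper limit. ∎

*Remark 1.* On a tree, a static controller centers the levels at $y^\star\in\mathcal X$ only by throttling to $z_e=v_e^\circ/\hat v_e$. Its error is then $\sum_e\sigma_e^2/(2z_ec_e)$. The guarantee of $\mathcal K^\star$ removes every factor $1/z_e$. For attainable references, the rule uses neither $\mu$ nor $S$ and needs no online optimization.

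*Remark 2.* Optimality here is in the worst case over $\mathcal W$. The laws (16) that establish it consist of a steady base flow and rare, very large storms. For an individual law, (14) still applies, but we do not claim that $\mathcal K^\star$ is nearly optimal.

*Remark 3.* For the unweighted error $\sum_i(x_i-y_i^\star)^2$ and an attainable reference, equivalence of norms shows that $\mathcal K^\star$ is minimax optimal within the factor $\Gamma(\kappa)\max_i a_i/\min_i a_i$.

## IV. Application to Watershed Control

### A. Comparison With PGC

Consider one basin with $a=B=1$, valve conductance $c$ and $S=\sigma^2$. Put $\delta=\sigma^2/(4\mu)$, and suppose $y^\star\ge\delta+\mu/c$. By Theorem 3(b), the minimax error is $H=\sigma^2/(2c)$.

We now carry out the two stages of [1] in continuous time. A static valve with mean level $m\ge\mu/c$ has error $\sigma^2m/(2\mu)+(m-y^\star)^2$, which is smallest at $m=y^\star-\delta$. The relative value function of this controller is

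$$
\Psi(x)=\frac m\mu\Big[\tfrac12(x-m)^2+2(m-y^\star)(x-m)\Big],\qquad \Psi'(x)=\frac m\mu(x-y^\star-\delta).
$$

The second stage minimizes $-zcx\Psi'(x)$ over $z\in[0,1]$, so it releases nothing while $x<y^\star+\delta$. Since rainfall is nonnegative, the level eventually stays at or above $y^\star+\delta$. The static design lies below the reference by $\delta$ on average, and PGC reflects this bias instead of removing it. For every $W\in\mathcal W$,

$$
\frac{J_{\rm PGC}}{H}\ge\frac{\delta^2}H=\frac{c\,\sigma^2}{8\mu^2} .
$$

This ratio is unbounded. For storms of equal size arriving at Poisson rate $\rho$, the right side is $c/(8\rho)$. With a one-hour drainage time constant and one storm every four days, the error of PGC is at least twelve times that of $\mathcal K^\star$.

### B. Unknown Spatial Pattern

If only the total rainfall variance is known, $\mathcal K^\star$ is exactly optimal on every dendritic network with an attainable reference.

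**Corollary 1.** *Let the network be dendritic, with $B=I$ and $y^\star\in\mathcal X$. Over all nondecreasing Lévy processes with mean rate $\mu$ and $\operatorname{tr}(M^{-1}S)\le\sigma^2$, the minimax error is $\sigma^2/(2\lambda)$, with or without forecasts. It is attained by $\mathcal K^\star$.*

*Proof.* The controller does not depend on $S$, and $H\le\sigma^2/(2\lambda)$ by (3). Conversely, there is an eigenvector $\varphi\ge0$ with $L\varphi=\lambda M\varphi$ and $\|\varphi\|=1$, because taking absolute values does not increase the Rayleigh quotient. The covariance $S=\sigma^2M\varphi\varphi^TM$ is realized by a nonnegative drift together with rare, large jumps along $M\varphi$. It has $\kappa=1$ and $H=\sigma^2/(2\lambda)$, so Theorem 2 gives the lower bound. ∎

### C. Clustered Rainfall

The Neyman–Scott model [18] used in the simulations of [1] does not have independent increments. It belongs to the following class.

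Storms begin at Poisson rate $\rho$ and have i.i.d. nonnegative time profiles. A storm's total volume is a square-integrable vector $w$. Set $\mu=\rho\,\mathcal Ew$ and $S=\rho\,\mathcal Eww^T$. Let $\Delta$ bound, in each component, the volume-weighted mean delay between the origin of a storm and the arrival of its water.

**Corollary 2.** *On a tree in which every link is a valve, with $y^\star\in\mathcal X$ and the clustered rainfall above, $\mathcal K^\star$ achieves $J\le(1+2\rho\Delta)H$.*

*Proof.* Let $W$ count the whole volume of each storm at its origin, so that $W\in\mathcal W$. Let $Y(t)\ge0$ be the counted volume that has not yet arrived. Then $\mathcal EY(t)\le\Delta\mu$.

The controller is driven by the actual rainfall $W-Y$, which is nondecreasing and tends to infinity. So (10) holds, and its last term again vanishes in the mean. Itô's formula, in the filtration that reveals each storm at its origin, gives (9) with $F+G^\circ Y$ in place of $F$.

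Since $G^\circ\ge0$ and $f\ge0$, the additional term satisfies

$$
\mathcal E\big\{(G^\circ Y)^TC^{-1}(f-\hat f)\big\}\ge-\Delta\,\hat f^TC^{-1}\hat f\ge-2\rho\Delta H,
$$

where the last step uses $\mu\mu^T\preceq\rho S$. The proof concludes as in Theorem 1. ∎

## V. Conclusion

On a dendritic watershed with an attainable reference, a volume-threshold rule keeps the area-weighted mean-square error at or below the variance of the fully open network. No nonlinear controller and no forecast can improve this two-moment guarantee by more than the sharp factor $\Gamma(\kappa)$. On ordered cascades the minimax error is determined exactly for every reference.

Theorems 1 and 2 also apply when valves lie on loops, but we have not shown that they agree within $\Gamma(\kappa)$ there. The same question is open for unattainable references on general dendritic networks. Finite basin depths and the square-root orifice law lie outside the model considered here.
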